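# ON GAY'S EXISTENCE THEOREM FOR POSSIBLY SINGULAR NONLINEAR SYSTEMS: A PROOF BY INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f:\mathbb{R}^n\to\mathbb{R}^n$ be continuously differentiable, with a Jacobian matrix $J$ that may be singular. Gay replaced $J^{-1}$ by a matrix $\hat J^+$, obtained by modifying singular values subject to four conditions. He showed that if $f^TJ\hat J^+f\ge\theta\|f\|^2$ everywhere for some $\theta>0$, then $x'=-\hat J^+(x)f(x)$ has a solution on $[0,\infty)$ from every starting point, and each such solution converges exponentially to a zero of $f$. We give a short proof with the same hypotheses and the same error bound. One identity, comparing the modified pseudoinverse with an interpolating polynomial, replaces all perturbation analysis of singular vectors.

## Contents

1. Introduction
2. Notation and Background
3. Interpolating the Modified Singular Values
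4. Further Implications

References

## 1. Introduction

One way to show that a system $f(x)=0$ has a solution is to follow a curve along which $\|f\|$ decays. Newton's direction $-J(x)^{-1}f(x)$ supplies such a curve only while the Jacobian matrix $J(x)$ stays invertible. Gay [1976] therefore used a bounded substitute $\hat J^+(x)$ for the inverse. His main result, Theorem (23) of that paper, says that under a nondegeneracy assumption the resulting curve exists and leads to a zero of $f$.

Most of his work goes into showing that the curve exists. The difficulty is that $\hat J^+$ is built from singular vectors, which are not unique and cannot in general be chosen continuously. Gay bounds inner products of singular vectors in terms of gaps between singular values. From this he derives two local estimates, each with a case distinction, and joins them by compactness into a Lipschitz bound.

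Here we never compare the singular vectors of two matrices. We fix one matrix, interpolate its modified singular values by a polynomial, and keep that same polynomial at nearby matrices. The norm of the error is an explicit continuous function that vanishes at the fixed matrix. This shows in one step that the modified pseudoinverse is well defined and continuous.

Section 2 records the two textbook facts we need. Section 3 contains the whole proof. Section 4, on which the proof does not depend, weakens the conditions on the modification and rederives Gay's Lipschitz bound.

The closest later work is that of Ding, Sun, Sun & Toh [2014] on "spectral operators", in which each new singular value may depend on all the old ones. They show that these maps are well defined by using the block structure of the orthogonal factors. Their continuity theorem comes after a development of the perturbation theory of those factors. They also use the idea of subtracting a smooth map that agrees with the operator at a base point (see equation (12) of [Ding, Sun, Sun & Toh, 2018]). Their smooth map is built from singular vectors, so its regularity needs proof, whereas ours is a polynomial.

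Interpolation on the spectrum is the classical way to define matrix functions [Higham, 2008], and Hawkins & Ben-Israel [1973] introduced the analogous functions of singular values. Niemiec [2012] studies continuity for diagonalizable matrices through interpolants that vary with the matrix, which requires control of divided differences. When one fixed scalar function is applied to every singular value, the familiar Weierstrass approximation argument gives continuity, and Andersson, Carlsson & Perfekt [2015] give sharp Lipschitz bounds. Gay's modifications need not have that form.

The decay and length estimates in our proof are Gay's, slightly streamlined. They are of the type introduced for gradient flows by Polyak [1963] and Łojasiewicz [1963]. Their use to continue a solution for all positive time is also standard (see Appendix A of [Rebjock & Boumal, 2023]).

## 2. Notation and Background

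We write $\|\cdot\|$ for the Euclidean norm and for the operator norm it induces, and we put $J(x)=f'(x)$. A label such as (G23) refers to item (23) of [Gay, 1976].

The first fact we need is the singular value decomposition (see [Stewart, 1973]).

**(1) Theorem.** Every $A\in\mathbb{R}^{n\times n}$ can be written as $USV^T$, where $U$ and $V$ are orthogonal and $S=\operatorname{diag}(\sigma_1(A),\dots,\sigma_n(A))$ with $\sigma_1(A)\ge\dots\ge\sigma_n(A)\ge0$. The numbers $\sigma_j(A)$ depend only on $A$, and $|\sigma_j(A)-\sigma_j(B)|\le\|A-B\|$. ■

The last sentence is immediate from the formula
$$\sigma_j(A)=\max_{\dim E=j}\ \min_{v\in E,\ \|v\|=1}\|Av\|.$$
We need no uniqueness or continuity property of $U$ and $V$.

The second fact is Peano's theorem, with continuation to a maximal interval [Hartman, 1964, Chapter II, Theorems 2.1 and 3.1].

**(2) Theorem.** Let $\Omega\subset\mathbb{R}^n$ be open, let $F:\Omega\to\mathbb{R}^n$ be continuous, and let $x_0\in\Omega$. Then $x'=F(x)$, $x(0)=x_0$ has a $C^1$ solution $x:[0,\omega)\to\Omega$, with $0<\omega\le\infty$, such that either $\omega=\infty$ or the range of $x$ lies in no compact subset of $\Omega$. ■

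(The version (G5) omits the second alternative, which does occur, for example for $x'=x^2$, $x(0)=1$. Our proof excludes it explicitly. We have not seen the full text of the journal version [Gay, 1977] or its corrigendum, and we claim no priority for this repair.)

## 3. Interpolating the Modified Singular Values

A *modification rule* assigns to each $A\in\mathbb{R}^{n\times n}$ numbers $s_1(A),\dots,s_n(A)$, each of which may depend on all the singular values of $A$. These are Gay's $\hat\sigma_j^+$, and they take the place of the reciprocals $1/\sigma_j(A)$. Given a decomposition $A=USV^T$ as in Theorem (1), put

$$\hat A^+=V\operatorname{diag}(s_1(A),\dots,s_n(A))\,U^T. \tag{3}$$

Gay's conditions (G9a–d) ask for constants $\epsilon>0$ and $L$ such that, for all $A,B,j,k$,

$$0\le s_j(A)\le1/\epsilon, \tag{4a}$$

$$|s_j(A)-s_k(B)|\le L\big(\|A-B\|+|\sigma_j(A)-\sigma_k(A)|\big), \tag{4b}$$

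$$\sigma_j(A)=\sigma_k(A)\ \Longrightarrow\ s_j(A)=s_k(A), \tag{4c}$$

$$s_j(A)\le L\,\sigma_j(A). \tag{4d}$$

We have named the constant in his $O$-notation and displayed the matrix arguments. In (4b) they are the ones he uses in proving (G13) and in checking his rule (G20).

**(5) Lemma.** Under (4a–d), $\hat A^+$ does not depend on the decomposition used in (3), and it is a continuous function of $A$.

**Proof.** Fix $A$. By (4c), Lagrange interpolation gives a real polynomial $q$ with
$$q(\sigma_j(A)^2)=s_j(A)/\sigma_j(A)\qquad\text{whenever }\sigma_j(A)>0.$$
Put $P(B)=q(B^TB)B^T$. For any matrix $B$ and any decomposition $B=USV^T$ as in Theorem (1), we have $P(B)=Vq(S^2)S\,U^T$. Subtracting this from (3), written for $B$, gives

$$\|\hat B^+-P(B)\|=\max_j\big|s_j(B)-\sigma_j(B)\,q(\sigma_j(B)^2)\big|. \tag{6}$$

The right side vanishes at $B=A$, by the choice of $q$ and because (4a, d) give $s_j(A)=0$ when $\sigma_j(A)=0$. So $\hat A^+=P(A)$, whichever decomposition is used.

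The right side is also continuous in $B$, by Theorem (1) and by (4b) with $k=j$. Thus $\hat B^+-P(B)\to0$ as $B\to A$. Since $P$ is a polynomial map, $\hat B^+\to P(A)=\hat A^+$. ■

Now let $\hat J^+(x)$ be the matrix (3) for $A=J(x)$. The initial value problem is

$$x(0)=x_0,\qquad x'(t)=-\hat J^+(x(t))\,f(x(t)), \tag{7}$$

and the nondegeneracy assumption (G22) is that, for a constant $\theta>0$,

$$f(x)^TJ(x)\hat J^+(x)f(x)\ge\theta\|f(x)\|^2. \tag{8}$$

**(9) Theorem** (Gay). Let $f:\mathbb{R}^n\to\mathbb{R}^n$ be $C^1$. Assume (4a–d), and assume (8) for all $x$. Then for every $x_0$, problem (7) has a solution on $[0,\infty)$. Every such solution has a limit $x^*$ as $t\to\infty$, with $f(x^*)=0$ and

$$\|x(t)-x^*\|\le Re^{-\theta t}\quad(t\ge0),\qquad\text{where }R=\frac{\|f(x_0)\|}{\theta\epsilon}. \tag{10}$$

**Proof.** Along any solution of (7) on an interval $[0,\omega)$, assumption (8) gives
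$$\frac{d}{dt}\Big(e^{2\theta t}\|f\|^2\Big)=2e^{2\theta t}\big(\theta\|f\|^2-f^TJ\hat J^+f\big)\le0,$$
and therefore

$$\|f(x(t))\|\le\|f(x_0)\|e^{-\theta t}. \tag{11}$$

By (4a) we have $\|\hat J^+\|\le1/\epsilon$, so $\|x'(t)\|\le R\theta e^{-\theta t}$. Integration yields

$$\|x(\tau)-x(t)\|\le R\,(e^{-\theta t}-e^{-\theta\tau})\qquad(0\le t\le\tau<\omega). \tag{12}$$

By Lemma (5) the field $-\hat J^+f$ is continuous, so Theorem (2), with $\Omega=\mathbb{R}^n$, supplies a solution. It is bounded by (12), and hence $\omega=\infty$.

For any solution on $[0,\infty)$, (12) and Cauchy's criterion give the limit $x^*$. Then (11) gives $f(x^*)=0$, and letting $\tau\to\infty$ in (12) gives (10). ■

The semilocal form (G25) follows from the same estimates.

**(13) Corollary.** Assume (4a–d). Suppose that $f$ is $C^1$ and satisfies (8) on a set $D$ containing the closed ball of radius $R$ about $x_0$. Then the conclusions of Theorem (9) hold for this $x_0$ and solutions in $D$. These solutions and their limits lie in that ball.

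**Proof.** Estimates (11) and (12) hold for every solution in $D$, so only existence needs attention. If $R=0$, take the constant solution. Otherwise apply Theorem (2) with $\Omega$ the open ball. If $\omega$ were finite, (12) would confine the solution to the closed ball of radius $R(1-e^{-\theta\omega})<R$ about $x_0$, a compact subset of $\Omega$. So $\omega=\infty$. ■

As in Gay's proof and in (G25), time runs over $[0,\infty)$. The hypotheses do not give solutions for all negative times. For example, take $n=1$, $f(x)=x+x^3$ and $s_1=\min\{\sigma_1,1\}$. Then (4) and (8) hold with $\epsilon=L=\theta=1$, but every nonzero solution of $x'=-x-x^3$ blows up at a finite negative time.

## 4. Further Implications

Section 3 used (4b) and (4d) only through the following consequence:

$$\text{each }s_j\text{ is continuous, and }s_j(A)=0\text{ whenever }\sigma_j(A)=0. \tag{14}$$

Lemma (5), Theorem (9) and Corollary (13) therefore remain true when (4b, d) are replaced by (14). This admits rules such as $s_j=\min\{\sqrt{\sigma_j},1/\epsilon\}$, for which $\hat A^+$ is not Lipschitz continuous even when $n=1$.

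It also makes particular rules easier to check. Gay's three proposals (G18–20) are $s_j=\sigma_j/d_j$, where $d_j$ is respectively
$$\max\{\sigma_j^2,\epsilon^2\},\qquad \sigma_j^2+\epsilon^2/4,\qquad \sigma_j^2+\max\{0,\epsilon^2-\sigma_n^2\}.$$
In each case $d_j$ is continuous, positive and at least $\epsilon\sigma_j$, and equal singular values have equal denominators. So (4a), (4c) and (14) hold by inspection.

Gay uses his Lipschitz bound (G13) for a second purpose: it makes the solution of (7) unique when $J$ is locally Lipschitz continuous. Uniqueness is not part of Theorem (9), but this bound too can be proved without gap estimates. We expand the Frobenius norm $\|\cdot\|_F$ as Andersson, Carlsson & Perfekt [2015] do. In place of their appeal to the Birkhoff–von Neumann theorem we use explicit weights, as in the argument for normal matrices (see [Kittaneh, 1985]).

**(15) Theorem.** Under (4a–d), $\|\hat A^+-\hat B^+\|\le3L\sqrt n\,\|A-B\|$ for all $A,B\in\mathbb{R}^{n\times n}$.

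**Proof.** Write singular value decompositions as $A=\sum_j\sigma_j(A)u_jv_j^T$ and $B=\sum_k\sigma_k(B)y_kz_k^T$, and put
$$w_{jk}^\pm=\tfrac14\big(u_j^Ty_k\pm v_j^Tz_k\big)^2.$$
By orthonormality, the matrix $(w_{jk}^++w_{jk}^-)$ has all row and column sums equal to $1$. Also $w_{jk}^+-w_{jk}^-=(u_j^Ty_k)(v_j^Tz_k)$. Expanding the squares therefore shows that, for all real $a_j$ and $b_k$,

$$\Big\|\sum_ja_ju_jv_j^T-\sum_kb_ky_kz_k^T\Big\|_F^2=\sum_{j,k}\Big[w_{jk}^+(a_j-b_k)^2+w_{jk}^-(a_j+b_k)^2\Big]. \tag{16}$$

Let $\delta=\|A-B\|$. Conditions (4a, b, d) and Theorem (1) give
$$|s_j(A)-s_k(B)|\le L|\sigma_j(A)-\sigma_k(B)|+2L\delta,$$
$$|s_j(A)+s_k(B)|\le L\big(\sigma_j(A)+\sigma_k(B)\big).$$
Apply (16) to $(\hat A^+-\hat B^+)^T$ and to $A-B$. Since $\sum_{j,k}w_{jk}^+\le n$, Minkowski's inequality yields
$$\|\hat A^+-\hat B^+\|\le\|\hat A^+-\hat B^+\|_F\le L\|A-B\|_F+2L\sqrt n\,\delta\le3L\sqrt n\,\delta.\qquad\blacksquare$$

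## References

Andersson, F., Carlsson, M. and Perfekt, K.-M. (2015), "Operator-Lipschitz Estimates for the Singular Value Functional Calculus", arXiv:1503.05023.

Ding, C., Sun, D., Sun, J. and Toh, K.-C. (2014), "Spectral Operators of Matrices", arXiv:1401.2269; journal version in *Math. Program.* 168 (2018), pp. 509–531.

Ding, C., Sun, D., Sun, J. and Toh, K.-C. (2018), "Spectral Operators of Matrices: Semismoothness and Characterizations of the Generalized Jacobian", arXiv:1810.09856.

Gay, D. (1976), "On Modifying Singular Values to Solve Possibly Singular Systems of Nonlinear Equations", NBER Working Paper No. 125 (revised).

Gay, D. (1977), "Modifying Singular Values: Existence of Solutions to Systems of Nonlinear Equations Having a Possibly Singular Jacobian Matrix", *Math. Comp.* 31, pp. 962–973; corrigendum, *Math. Comp.* 33 (1979), pp. 432–433.

Hartman, P. (1964), *Ordinary Differential Equations*, Wiley, New York.

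Hawkins, J. B. and Ben-Israel, A. (1973), "On Generalized Matrix Functions", *Linear and Multilinear Algebra* 1, pp. 163–171.

Higham, N. J. (2008), *Functions of Matrices: Theory and Computation*, SIAM, Philadelphia.

Kittaneh, F. (1985), "On Lipschitz Functions of Normal Operators", *Proc. Amer. Math. Soc.* 94, pp. 416–418.

Łojasiewicz, S. (1963), "Une propriété topologique des sous-ensembles analytiques réels", in *Les Équations aux Dérivées Partielles*, CNRS, Paris, pp. 87–89.

Niemiec, P. (2012), "Functional Calculus for Diagonalizable Matrices", arXiv:1211.7247.

Polyak, B. T. (1963), "Gradient Methods for the Minimisation of Functionals", *USSR Comput. Math. Math. Phys.* 3, pp. 864–878.

Rebjock, Q. and Boumal, N. (2023), "Fast Convergence to Non-isolated Minima: Four Equivalent Conditions for $C^2$ Functions", arXiv:2303.00096.

Stewart, G. W. (1973), *Introduction to Matrix Computations*, Academic Press, New York.
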